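\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Q}{\widetilde{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{\textbf{Optimized quantum $f$-divergences:\\ data processing under positive maps, and a converse}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilde's optimized quantum $f$-divergences form a family of distinguishability measures that contains the quantum relative entropy and the sandwiched R\'enyi relative quasi-entropies. For a general operator anti-monotone function $f$, their data processing inequality is known for quantum channels and for 2-positive trace-preserving maps. In this paper, I prove that positivity suffices for every such $f$. The result covers all positive trace-preserving maps in finite dimensions, and all normal unital positive maps between von Neumann algebras. The main tool is a substitute for the Schwarz and Lieb--Ruskai inequalities that is valid for every positive map. I also prove a converse for continuous $f$. If data processing under quantum channels holds for pairs of finite-dimensional states whose second member is invertible, then $f$ is operator anti-monotone, unless the divergence of such pairs is constant (possibly infinite) or an affine function of the exponentiated max-relative entropy.
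\end{abstract}

\section{Introduction}

The first thing one asks of a measure of distinguishability is that it not increase when the same operation is applied to both of its arguments. For the quantum relative entropy, this data processing inequality is due to Lindblad and Uhlmann \cite{Lin75,Uhl77}, and Petz extended it to his quantum $f$-divergences \cite{Pet86}. The sandwiched R\'enyi relative entropies \cite{MDSFT13,WWY14} lie outside Petz's family. To accommodate them, Wilde introduced the optimized quantum $f$-divergence $\Q_f$ \cite{Wil18}. His main theorem states that
\begin{equation}
\Q_f(X\Vert Y)\geq \Q_f(\Phi(X)\Vert\Phi(Y)) \label{eq:DP}
\end{equation}
for all positive semi-definite $X$ and $Y$, provided that $f$ is operator anti-monotone and $\Phi$ is completely positive and trace preserving. He closed by asking about larger classes of maps, such as the Schwarz maps of \cite{HMPB11}.

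The theorem has since been extended in two ways. Gao and Wilde carried it over to channels between von Neumann algebras and added recoverability estimates \cite{GW21}. Li proved \eqref{eq:DP} for positive trace-preserving maps whose adjoint $\Psi$ obeys the Lieb--Ruskai inequality \cite{LR74},
\begin{equation}
\Psi(a)\Psi(G)^{-1}\Psi(a)^\dag\leq\Psi(aG^{-1}a^\dag), \label{eq:LR}
\end{equation}
for all $a$ and all $G>0$ \cite{Li21}. By taking Schur complements, one sees that this condition amounts to 2-positivity. To my knowledge, these are the strongest earlier results on the class of maps allowed for general $f$.

More is known for logarithms and powers. M\"uller-Hermes and Reeb, building on Beigi's interpolation argument \cite{Bei13}, showed that positivity suffices for the relative entropy and for the sandwiched R\'enyi relative entropies with $\alpha>1$ \cite{MR17}. Jen\v{c}ov\'a treated von Neumann algebras and the range $\alpha\in[1/2,1)$ \cite{Jen18,Jen21}, and Frenkel found another proof for the relative entropy \cite{Fre23}. The $\alpha$-$z$ R\'enyi divergences are covered in \cite{HJ24}, and equality cases under positive maps were determined recently \cite{vLW26,JvL26}. These results do not combine to give \eqref{eq:DP} even for a sum of two powers, because the optimization in $\Q_f$ makes it non-linear in $f$.

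In this paper, I address both hypotheses of Wilde's theorem.
\begin{enumerate}
\item \textit{The map need only be positive.} For every operator anti-monotone $f$, the inequality \eqref{eq:DP} holds for all positive trace-preserving maps in finite dimensions (Theorem~\ref{thm:DP}). It also holds for normal states and normal unital positive maps on arbitrary von Neumann algebras (Theorem~\ref{thm:DP-vN}).
\item \textit{No other continuous function gives anything new.} Consider pairs of finite-dimensional states $(\rho,\sigma)$ with $\sigma$ invertible. If $f$ is continuous and $\Q_f$ obeys data processing under channels on these pairs, then either $f$ is operator anti-monotone, or $\Q_f(\rho\Vert\sigma)=c+\kappa\Vert\sigma^{-1/2}\rho\sigma^{-1/2}\Vert_\infty$ on them, for constants $c\in(-\infty,+\infty]$ and $\kappa\geq0$ (Theorem~\ref{thm:converse}).
\end{enumerate}

The proofs of \cite{Wil18,Li21} apply the operator Jensen inequality to a linear map built from $a\mapsto\Psi(a)$. The idea here is to give up linearity. For every unital positive map $\Psi$, every $a$, and every $G>0$, I show that there is an operator $b$ such that
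\begin{equation}
b+b^\dag=\Psi(a+a^\dag),\qquad b^\dag b\leq\Psi(a^\dag a),\qquad b\,\Psi(G)^{-1}b^\dag\leq\Psi(aG^{-1}a^\dag). \label{eq:key}
\end{equation}
That is, the Schwarz inequality and \eqref{eq:LR} can be restored simultaneously by changing only the anti-Hermitian part of $\Psi(a)$. This is enough for a variational argument in the style of Kosaki \cite{Kos86}.

The paper proceeds as follows. Section~\ref{sec:def} recalls the definition of $\Q_f$ and a variational expression. Section~\ref{sec:DP} proves \eqref{eq:key} and data processing in finite dimensions, and Section~\ref{sec:examples} gives examples. Section~\ref{sec:converse} contains the converse. Section~\ref{sec:vN} treats von Neumann algebras, with an approximation argument deferred to the appendix. Section~\ref{sec:conclusion} gives a summary and some open questions.

\section{Optimized quantum $f$-divergence}\label{sec:def}

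We equip the operators on a finite-dimensional Hilbert space with the inner product $\langle W,Z\rangle=\Tr\{W^\dag Z\}$ and its norm $\Vert\cdot\Vert_2$. For positive definite $Y$ and $\tau$, the relative modular operator is the positive definite map $\Delta(Y/\tau):W\mapsto YW\tau^{-1}$.

\begin{definition}[Optimized quantum $f$-divergence \cite{Wil18}]\label{def:Q}
Let $f:(0,\infty)\to\mathbb{R}$. For $X\geq0$ and $Y,\tau>0$, set
\begin{equation}
\Q_f(X\Vert Y;\tau)\equiv\langle X^{1/2},f(\Delta(Y/\tau))(X^{1/2})\rangle.
\end{equation}
For $X,Y\geq0$, with $\Pi_Y^\perp$ the projection onto the kernel of $Y$, set
\begin{equation}
\Q_f(X\Vert Y)\equiv\sup_{\tau>0,\ \Tr\{\tau\}\leq1,\ \varepsilon>0}\Q_f(X\Vert Y+\varepsilon\Pi_Y^\perp;\tau).
\end{equation}
\end{definition}

In terms of spectral decompositions $Y=\sum_i\alpha_i|\phi_i\rangle\langle\phi_i|$ and $\tau=\sum_j\nu_j|\psi_j\rangle\langle\psi_j|$, we have
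\begin{equation}
\Q_f(X\Vert Y;\tau)=\sum_{i,j}f(\alpha_i/\nu_j)\,|\langle\phi_i|X^{1/2}|\psi_j\rangle|^2. \label{eq:spectral}
\end{equation}

The function $f$ is operator anti-monotone if $0<A\leq B$ implies $f(B)\leq f(A)$ for matrices of every size. By L\"owner's theorem \cite[Section~V.4]{Bha97}, such a function satisfies
\[
f(t)-f(1)=\beta(1-t)+\int_{[0,\infty)}\left(\frac{1}{s+t}-\frac{1}{s+1}\right)d\nu(s)
\]
for some $\beta\geq0$ and a positive measure $\nu$ with $\int(1+s)^{-2}d\nu(s)<\infty$. Substituting $\lambda=1/(1+s)$ gives a finite positive measure $\mu$ on $[0,1]$ such that
\begin{equation}
f(t)=f(1)+\int_{[0,1]}f_\lambda(t)\,d\mu(\lambda),\qquad f_\lambda(t)\equiv\frac{1-t}{1-\lambda+\lambda t}. \label{eq:loewner}
\end{equation}
In particular, $f$ is continuous, convex, and non-increasing. We assign to $f$ and $f_\lambda$ their limiting values at $t=0$, which may be $+\infty$. Then \eqref{eq:loewner} holds at $t=0$ too, by monotone convergence.

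Each $f_\lambda$ has a variational expression, of the kind used by Kosaki for the relative entropy \cite{Kos86} and by Hiai for Petz's $f$-divergences \cite{Hia18}. I state it for unbounded operators, for use in Section~\ref{sec:vN}. Throughout,
\[
c_\lambda\equiv(1-\lambda)/\lambda,\qquad c_0\equiv+\infty,\qquad \infty\cdot0\equiv0,
\]
and expectations of functions of unbounded operators are understood as spectral integrals.

\begin{lemma}\label{lem:var}
Let $\Delta$ be a positive self-adjoint operator on a Hilbert space, $\mathcal{D}$ a core for $\Delta^{1/2}$, and $\xi$ a vector. For $\lambda\in(0,1]$,
\begin{equation}
\langle\xi,f_\lambda(\Delta)\xi\rangle=\sup_{\zeta\in\mathcal{D}}\left\{2\re\langle\xi,\zeta\rangle-\Vert\xi\Vert^2-\Vert\Delta^{1/2}\zeta\Vert^2-c_\lambda\Vert\xi-\zeta\Vert^2\right\}. \label{eq:var}
\end{equation}
The same holds for $\lambda=0$ if $\xi\in\mathcal{D}$.
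\end{lemma}

\begin{proof}
For $\lambda=0$, only $\zeta=\xi$ contributes, and the claim is immediate. For $\lambda>0$, we may enlarge $\mathcal{D}$ to the domain of $\Delta^{1/2}$. Put $M=1-\lambda+\lambda\Delta$. After multiplication by $\lambda$, the claim reads
\[
\langle\xi,M^{-1}\xi\rangle=\sup_\zeta\left\{2\re\langle\xi,\zeta\rangle-\Vert M^{1/2}\zeta\Vert^2\right\}.
\]
The Cauchy--Schwarz inequality shows that the supremum is at most the left-hand side. The choice $\zeta=(M+\delta)^{-1}\xi$ gives at least $\langle\xi,(M+\delta)^{-1}\xi\rangle$, which increases to the left-hand side as $\delta\searrow0$.
\end{proof}

\section{Quantum data processing under positive maps}\label{sec:DP}

A map that is merely positive has no Stinespring dilation, so we cannot reduce to isometries and partial traces. We instead take two other steps:
\begin{enumerate}
\item \textit{Schwarz inequalities for positive maps}: construct the operator $b$ in \eqref{eq:key}.
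\item \textit{Monotonicity before optimization}: use $b$ to convert each trial vector in \eqref{eq:var} for the output into one for the input that does at least as well.
\end{enumerate}
I carry out the first step for von Neumann algebras, since this costs little. For the present section, the reader may take them to be full matrix algebras.

The starting point is a known fact. It is the degree-one case of the operator Fej\'er--Riesz theorem \cite{Ros68}, and a form of Ando's theorem on the numerical radius \cite{And73}. I include the standard Schur complement proof (cf.\ \cite{And73,Dri04}), which shows that the solution lies in the given algebra.

\begin{lemma}\label{lem:completion}
Let $P,H,R$ be self-adjoint elements of a von Neumann algebra $\cA$ such that $r^2P+2rsH+s^2R\geq0$ for all real $r,s$. Then there exists $z\in\cA$ with
\begin{equation}
z+z^\dag=2H,\qquad\begin{bmatrix}P&z\\ z^\dag&R\end{bmatrix}\geq0.
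\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $r^2P+2rsH+s^2R\geq\varepsilon(r^2+s^2)I$ for some $\varepsilon>0$. Put
\[
A=\tfrac12(P+R),\qquad T=\tfrac14(P-R)-\tfrac{i}{2}H.
\]
Taking $(r,s)=(\cos\frac\theta2,\sin\frac\theta2)$ gives $A+e^{i\theta}T+e^{-i\theta}T^\dag\geq\varepsilon I$. Evaluate this in the vector $\sum_{j=1}^ne^{ij\theta}\xi_j$ and average over $\theta$ to get
\begin{equation}
\sum_{j=1}^n\langle\xi_j,A\xi_j\rangle+2\re\sum_{j=1}^{n-1}\langle\xi_{j+1},T\xi_j\rangle\geq\varepsilon\sum_{j=1}^n\Vert\xi_j\Vert^2.
\end{equation}
By induction on $n$, the minimum of the left-hand side over $\xi_2,\ldots,\xi_n$ is $\langle\xi_1,S_n\xi_1\rangle$, where
\[
S_1=A,\qquad S_{n+1}=A-T^\dag S_n^{-1}T,\qquad S_n\geq\varepsilon I.
\]
Setting the last vector to zero shows that $S_{n+1}\leq S_n$. Hence $S_n$ converges strongly to some $S\in\cA$ with $S\geq\varepsilon I$. The inverses also converge strongly, and so $A-S=T^\dag S^{-1}T$. It follows that
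\begin{equation}
0\leq\begin{bmatrix}1&1\\ i&-i\end{bmatrix}\begin{bmatrix}S&T\\ T^\dag&A-S\end{bmatrix}\begin{bmatrix}1&-i\\ 1&i\end{bmatrix}=\begin{bmatrix}P&z\\ z^\dag&R\end{bmatrix},\qquad z=H+i(A-2S).
\end{equation}
In the general case, apply this to $P+\varepsilon I$, $H$, and $R+\varepsilon I$. The resulting operators satisfy $\Vert z_\varepsilon\Vert^2\leq(\Vert P\Vert+\varepsilon)(\Vert R\Vert+\varepsilon)$, and any weak* cluster point as $\varepsilon\searrow0$ has the required properties.
\end{proof}

Positive maps preserve the hypothesis of Lemma~\ref{lem:completion}, and this yields either of the two inequalities in \eqref{eq:key} on its own. The difficulty is to get both with the same $b$. We do so by decomposing the two relevant block matrices into common pieces, which differ only by scalar weights.

\begin{proposition}[Schwarz inequalities for positive maps]\label{prop:schwarz}
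Let $\Psi:\cB\to\cA$ be a positive linear map between von Neumann algebras. Let $x,y\in\cB$ and $a=xy$. Then there exists $b\in\cA$ such that $b+b^\dag=\Psi(a+a^\dag)$ and
\begin{equation}
\begin{bmatrix}\Psi(xx^\dag)&b\\ b^\dag&\Psi(y^\dag y)\end{bmatrix}\geq0,\qquad
\begin{bmatrix}\Psi(I)&b\\ b^\dag&\Psi(a^\dag a)\end{bmatrix}\geq0. \label{eq:blocks}
\end{equation}
\end{proposition}

\begin{proof}
Let $x=u|x|$ be the polar decomposition. Suppose first that $|x|$ has finite spectrum, and write $|x|=\sum_js_je_j$ with $s_j>0$ and mutually orthogonal projections $e_j\in\cB$. Put $v_j=ue_j$ and $w_j=y^\dag e_j$. Then $a=\sum_js_jv_jw_j^\dag$, and
\begin{align}
\sum_js_j^2v_jv_j^\dag&=xx^\dag,&\sum_jw_jw_j^\dag&\leq y^\dag y,\label{eq:sums1}\\
\sum_jv_jv_j^\dag&\leq I,&\sum_js_j^2w_jw_j^\dag&=a^\dag a.\label{eq:sums2}
\end{align}
For all real $r,s$, positivity gives $\Psi((rv_j+sw_j)(rv_j+sw_j)^\dag)\geq0$. Lemma~\ref{lem:completion} thus provides $z_j\in\cA$ with
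\begin{equation}
z_j+z_j^\dag=\Psi(v_jw_j^\dag+w_jv_j^\dag),\qquad
M_j\equiv\begin{bmatrix}\Psi(v_jv_j^\dag)&z_j\\ z_j^\dag&\Psi(w_jw_j^\dag)\end{bmatrix}\geq0.
\end{equation}
Set $b=\sum_js_jz_j$, so that $b+b^\dag=\Psi(a+a^\dag)$. Both of the positive semi-definite matrices
\begin{equation}
\sum_j\begin{bmatrix}s_j&0\\0&1\end{bmatrix}M_j\begin{bmatrix}s_j&0\\0&1\end{bmatrix},\qquad
\sum_j\begin{bmatrix}1&0\\0&s_j\end{bmatrix}M_j\begin{bmatrix}1&0\\0&s_j\end{bmatrix}
\end{equation}
have $b$ as their upper right entry. By \eqref{eq:sums1} and \eqref{eq:sums2}, they are bounded above by the first and second matrices in \eqref{eq:blocks}, respectively.

For general $x$, let $x_n=u\,h_n(|x|)$ with $h_n(t)=\lfloor nt\rfloor/n$. Then $|x_n|=h_n(|x|)$ has finite spectrum, and $x_n\to x$ in norm. The operators $b_n$ obtained for $x_n$ and $y$ are uniformly bounded by \eqref{eq:blocks}. Since a positive map is norm continuous, any weak* cluster point of $(b_n)$ can serve as $b$.
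\end{proof}

\begin{remark}\label{rem:key}
If $\Psi$ is unital and $G$ is positive and invertible, take $x=aG^{-1/2}$ and $y=G^{1/2}$. Schur complements in \eqref{eq:blocks} then give \eqref{eq:key}. For a 2-positive map one can take $b=\Psi(a)$, and for the transpose one can take $b=\Psi(a^\dag)$. The construction above makes no assumption that $\Psi$ decomposes into maps of these kinds.
\end{remark}

We turn to the second step. Let $\Phi$ be a positive, trace non-increasing linear map from operators on $\cH_S$ to operators on $\cH_B$, both finite-dimensional. Its adjoint $\Psi=\Phi^\dag$ is positive, with $\Psi(I)\leq I$. Given $X\geq0$, put $X_0=\Phi(X)$ and consider the Petz recovery map
\begin{equation}
\cR(\omega)\equiv X^{1/2}\Psi(X_0^{-1/2}\omega X_0^{-1/2})X^{1/2},
\end{equation}
with inverses taken on the support. If $\Pi$ denotes the support projection of $X_0$, then
\begin{equation}
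\Tr\{\cR(\omega)\}=\Tr\{\Pi\omega\}\leq\Tr\{\omega\}\qquad\text{for }\omega\geq0. \label{eq:R-trace}
\end{equation}
The idea of transporting the optimization variable with $\cR$ comes from \cite{Wil18} and is also used in \cite{Li21}.

\begin{proposition}[Monotonicity before optimization]\label{prop:pointwise}
Let $\Phi$, $X$, $X_0$, and $\cR$ be as above, with $\Tr\{X_0\}=\Tr\{X\}$. Let $Y,\tau$ on $\cH_S$ and $Y_0,\omega$ on $\cH_B$ be positive definite, with $\Phi(Y)\leq Y_0$ and $\cR(\omega)\leq\tau$. Then, for every operator anti-monotone $f$,
\begin{equation}
\Q_f(X\Vert Y;\tau)\geq\Q_f(X_0\Vert Y_0;\omega).
\end{equation}
\end{proposition}

\begin{proof}
The constant in \eqref{eq:loewner} contributes $f(1)\Tr\{X\}$ to both sides, so it suffices to treat $f=f_\lambda$ with $\lambda\in[0,1]$. By Lemma~\ref{lem:var},
\begin{multline}
\Q_{f_\lambda}(X\Vert Y;\tau)=\sup_W\Big\{2\re\Tr\{X^{1/2}W\}-\Tr\{X\}\\
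-\Tr\{YW\tau^{-1}W^\dag\}-c_\lambda\Vert X^{1/2}-W\Vert_2^2\Big\}, \label{eq:var-matrix}
\end{multline}
and the same formula holds for $(X_0,Y_0,\omega)$. Let $Z$ be a trial operator for the latter. Apply Proposition~\ref{prop:schwarz} with
\[
x=Z\omega^{-1/2},\qquad y=\omega^{1/2}X_0^{-1/2},\qquad a=ZX_0^{-1/2},
\]
and put $W=bX^{1/2}$. We compare the terms in turn. First,
\begin{equation}
\re\Tr\{X^{1/2}W\}=\re\Tr\{Xb\}=\re\Tr\{X_0a\}=\re\Tr\{X_0^{1/2}Z\}. \label{eq:term1}
\end{equation}
Next, the second matrix in \eqref{eq:blocks} and $\Psi(I)\leq I$ give $b^\dag b\leq\Psi(a^\dag a)$. Hence
\[
\Vert W\Vert_2^2=\Tr\{Xb^\dag b\}\leq\Tr\{X_0a^\dag a\}=\Tr\{\Pi Z^\dag Z\}\leq\Vert Z\Vert_2^2.
\]
Together with \eqref{eq:term1} and $\Tr\{X\}=\Tr\{X_0\}$, this implies
\begin{equation}
\Vert X^{1/2}-W\Vert_2^2\leq\Vert X_0^{1/2}-Z\Vert_2^2. \label{eq:term2}
\end{equation}
Finally, conjugate the first matrix in \eqref{eq:blocks} by $I\oplus X^{1/2}$. Its lower right entry becomes $\cR(\omega)\leq\tau$, and so
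\[
\begin{bmatrix}\Psi(Z\omega^{-1}Z^\dag)&W\\ W^\dag&\tau\end{bmatrix}\geq0.
\]
Thus $W\tau^{-1}W^\dag\leq\Psi(Z\omega^{-1}Z^\dag)$, which gives
\begin{equation}
\Tr\{YW\tau^{-1}W^\dag\}\leq\Tr\{\Phi(Y)Z\omega^{-1}Z^\dag\}\leq\Tr\{Y_0Z\omega^{-1}Z^\dag\}. \label{eq:term3}
\end{equation}
By \eqref{eq:term1}--\eqref{eq:term3}, the value of $W$ in \eqref{eq:var-matrix} is at least the value of $Z$ in the formula for $(X_0,Y_0,\omega)$. A supremum over $Z$ finishes the proof.
\end{proof}

The operator $b$ varies with the trial operator $Z$, but $\tau$ depends on neither $Z$ nor $\lambda$. This is what lets the inequality pass through both the integral and the optimization.

\begin{theorem}[Quantum data processing under positive maps]\label{thm:DP}
Let $f:(0,\infty)\to\mathbb{R}$ be operator anti-monotone, let $\cH_S$ and $\cH_B$ be finite-dimensional, and let $X,Y\geq0$ act on $\cH_S$. For every positive trace-preserving linear map $\Phi$ from operators on $\cH_S$ to operators on $\cH_B$,
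\begin{equation}
\Q_f(X\Vert Y)\geq\Q_f(\Phi(X)\Vert\Phi(Y)).
\end{equation}
More generally, this holds if $\Phi$ is positive and trace non-increasing with $\Tr\{\Phi(X)\}=\Tr\{X\}$.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$ and $\omega>0$ with $\Tr\{\omega\}<1$, and put $Y_0=\Phi(Y)+\varepsilon\Pi_{\Phi(Y)}^\perp$. Choose $r>1$ with $r\Tr\{\omega\}<1$. Since $Y_0>0$, there is $\varepsilon'>0$ with $\varepsilon'\Phi(\Pi_Y^\perp)\leq(r-1)Y_0$, and then $\Phi(Y+\varepsilon'\Pi_Y^\perp)\leq rY_0$. By \eqref{eq:R-trace}, the positive definite operator $\tau=\cR(r\omega)+\delta I$ has trace at most one for small $\delta>0$. Proposition~\ref{prop:pointwise} gives
\begin{equation}
\Q_f(X\Vert Y)\geq\Q_f(X\Vert Y+\varepsilon'\Pi_Y^\perp;\tau)\geq\Q_f(\Phi(X)\Vert rY_0;r\omega)=\Q_f(\Phi(X)\Vert Y_0;\omega).
\end{equation}
By continuity of $f$, the inequality between the outer terms extends to $\Tr\{\omega\}=1$. Now take the supremum over $\omega$ and $\varepsilon$.
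\end{proof}

The constant function $f=-1$ shows that the condition $\Tr\{\Phi(X)\}=\Tr\{X\}$ cannot be dropped.

\section{Examples}\label{sec:examples}

For states $\rho$ and $\sigma$ with $\sigma>0$, it is shown in \cite{Wil18} that $f(t)=-\log t$ gives the quantum relative entropy, and that $f(t)=\pm t^{(1-\alpha)/\alpha}$ gives
\begin{equation}
\Q_f(\rho\Vert\sigma)=\pm\left\Vert\sigma^{(1-\alpha)/2\alpha}\rho\,\sigma^{(1-\alpha)/2\alpha}\right\Vert_\alpha.
\end{equation}
Here the sign is negative for $\alpha\in[1/2,1)$ and positive for $\alpha\in(1,\infty]$. In these cases Theorem~\ref{thm:DP} returns known results \cite{MR17,Jen21}, by one argument and without complex interpolation.

For an example beyond those results, take $f(t)=t^{-\beta}-t^\gamma$ with $\beta,\gamma\in(0,1]$. For $Y>0$,
\begin{equation}
\Q_f(X\Vert Y)=\sup_{\tau>0,\ \Tr\{\tau\}\leq1}\Tr\left\{X^{1/2}Y^{-\beta}X^{1/2}\tau^\beta-X^{1/2}Y^\gamma X^{1/2}\tau^{-\gamma}\right\}.
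\end{equation}
The two terms generally have different optimizers, so monotonicity of the two sandwiched quasi-entropies does not settle the matter. Theorem~\ref{thm:DP} applies to this function, as it does to $-\log(1+t)$ and $\log(1+1/t)$.

\section{On the necessity of operator anti-monotonicity}\label{sec:converse}

I now consider the hypothesis on $f$. Some care is needed, because the supremum over $\tau$ can hide part of the function. For states $\rho$ and $\sigma$ with $\sigma>0$, let
\begin{equation}
m(\rho\Vert\sigma)\equiv\Vert\sigma^{-1/2}\rho\sigma^{-1/2}\Vert_\infty=\Vert\rho^{1/2}\sigma^{-1}\rho^{1/2}\Vert_\infty=\min\{r:\rho\leq r\sigma\}.
\end{equation}
This is the exponentiated max-relative entropy \cite{Dat09}, and it equals $\Q_f(\rho\Vert\sigma)$ for $f(t)=1/t$. The smaller function $\min\{t^{-1},t^{-2}\}$ is not differentiable, so it is not operator anti-monotone. Yet it gives the same divergence on states: the eigenvalues of $\sigma$ are at most one, so the two functions have the same limit in \eqref{eq:spectral} as $\tau$ tends to a pure state. The next theorem shows that every exception is of this type or gives a constant divergence.

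Call $(\rho,\sigma)$ \textit{admissible} if $\rho$ and $\sigma$ are states on a common finite-dimensional Hilbert space and $\sigma>0$.

\begin{theorem}[Converse]\label{thm:converse}
For a continuous function $f:(0,\infty)\to\mathbb{R}$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Q_f(\rho\Vert\sigma)\geq\Q_f(\Phi(\rho)\Vert\Phi(\sigma))$ for all admissible pairs and all quantum channels $\Phi$ with $\Phi(\sigma)>0$.
\item[(ii)] The same holds for all positive trace-preserving maps $\Phi$ with $\Phi(\sigma)>0$.
\item[(iii)] Either $f$ is operator anti-monotone, or there are constants $c\in(-\infty,+\infty]$ and $\kappa\geq0$ such that $\Q_f(\rho\Vert\sigma)=c+\kappa\,m(\rho\Vert\sigma)$ for all admissible pairs.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:DP} gives (iii)$\Rightarrow$(ii), because positive maps also preserve the relation $\rho\leq r\sigma$. The implication (ii)$\Rightarrow$(i) is trivial. So assume (i), and put $g(u)=f(1/u)$.

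We use admissible pairs of the block form
\[
\rho=\Big(\bigoplus_jp_j|v_j\rangle\langle v_j|\Big)\oplus0,\qquad\sigma=\Big(\bigoplus_jN_j\Big)\oplus r,
\]
where each $|v_j\rangle$ is a unit vector, and the last summand is one-dimensional or absent. Define scalar functions $\gamma_j(\nu)=\langle v_j|g(\nu N_j^{-1})|v_j\rangle$. By \eqref{eq:spectral},
\begin{equation}
\Q_f(\rho\Vert\sigma;\tau)=\sum_jp_j\langle v_j|\gamma_j(\tau)|v_j\rangle. \label{eq:block}
\end{equation}
If $\nu_j>0$, $\sum_j\nu_j\leq1$, and $k\geq0$, it follows that
\begin{equation}
\sum_jp_j\gamma_j(\nu_j)\ \leq\ \Q_f(\rho\Vert\sigma)\ \leq\ k+\sum_j\sup_{\nu>0}\left[p_j\gamma_j(\nu)-k\nu\right]. \label{eq:bounds}
\end{equation}
For the lower bound, mix $\sum_j\nu_j|v_j\rangle\langle v_j|$ with a vanishing amount of the maximally mixed state. For the upper bound, use $\sum_j\langle v_j|\tau|v_j\rangle\leq1$.

\medskip
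\textbf{Step 1: Supporting lines.} Let $h(u)=\sup_{0<v\leq u}g(v)$. The one-dimensional pair has divergence $h(1)$. Applying (i) to the trace, and using \eqref{eq:spectral}, we get $h(1)\leq\Q_f(\rho\Vert\sigma)\leq\sup g$ for all admissible pairs. If $h(1)=\sup g$, then (iii) holds with $\kappa=0$.

Suppose from now on that $h(1)<\sup g$. Then $h$ is finite, continuous, and non-decreasing on $[1,\infty)$. Hence $J\equiv\{u>1:h(u)<\sup g\}$ is an interval $(1,\bar u)$ with $1<\bar u\leq\infty$. I claim that, for each $u_*\in J$, we have $g(u_*)=h(u_*)$ and there is $\kappa_*>0$ such that
\begin{equation}
g(u)\leq\ell_{u_*}(u)\equiv g(u_*)+\kappa_*(u-u_*)\qquad\text{for all }u>0. \label{eq:support}
\end{equation}

By \eqref{eq:block}, the pair $\operatorname{diag}(1,0)$, $\operatorname{diag}(1/u_*,1-1/u_*)$ has divergence at most $h(u_*)$. Given $0<v<u_*<w$, choose $p\in(0,1)$ with $pv+(1-p)w=u_*$. Apply the classical channel that splits the first outcome in two with probabilities $p$ and $1-p$. Then (i) and the lower bound in \eqref{eq:bounds}, with $\nu_1=pv/u_*$ and $\nu_2=(1-p)w/u_*$, give $pg(v)+(1-p)g(w)\leq h(u_*)$. Equivalently,
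\[
\frac{g(w)-h(u_*)}{w-u_*}\leq\frac{h(u_*)-g(v)}{u_*-v}.
\]
Let $\kappa_*$ be the supremum of the left-hand side over $w>u_*$. It is finite, and it is positive because $h(u_*)<\sup g$. Thus $g(u)\leq h(u_*)+\kappa_*(u-u_*)$ for all $u>0$. Since $\kappa_*>0$, the supremum defining $h(u_*)$ can be approached only at $u_*$. Continuity gives $g(u_*)=h(u_*)$, and the claim follows.

\medskip
\textbf{Step 2: A dichotomy.} Call $u_0>0$ \textit{exposed} if there is $\kappa_0>0$ such that every maximizing sequence for $g(u)-\kappa_0u$ on $(0,\infty)$ converges to $u_0$. We show that either an exposed point exists or the second alternative in (iii) holds. Put $L=\limsup_{u\searrow0}g(u)$, so that $L\leq\ell_{u_*}(0)$ for all $u_*\in J$.

Suppose that $L<\ell_{u_*}(0)$ for some $u_*\in J$. For all $\kappa$ in a small open interval with left endpoint $\kappa_*$, we have $g(u_*)-\kappa u_*>L$, and $g(u)-\kappa u\to-\infty$ as $u\to\infty$. Maximizing sequences for $g(u)-\kappa u$ therefore stay in compact subsets of $(0,\infty)$, and their limit points are maximizers. The function $\kappa\mapsto\sup_u[g(u)-\kappa u]$ is finite and convex on this interval, so it is differentiable at some $\kappa_0$. Each maximizer $u_0$ at $\kappa_0$ gives the subgradient $-u_0$. Hence the maximizer is unique, and it is exposed.

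Otherwise, all the lines $\ell_{u_*}$ pass through $(0,L)$. Each lies above $g$ and touches it at a positive argument, so they are all one line $\ell(u)=L+\kappa u$, with $\kappa>0$. Thus $g\leq\ell$ everywhere and $g=h=\ell$ on $J$. If $\bar u<\infty$, then $g(\bar u)=\ell(\bar u)=\sup g$ by continuity. In that case $g\leq\min\{\ell,\ell(\bar u)\}$, and $\bar u$ is exposed with $\kappa_0=\kappa/2$.

It remains to consider $\bar u=\infty$, for which $g=\ell$ on $[1,\infty)$. From $g\leq\ell$ and \eqref{eq:spectral},
\[
\Q_f(\rho\Vert\sigma;\tau)\leq L+\kappa\Tr\{\rho^{1/2}\sigma^{-1}\rho^{1/2}\tau\}\leq L+\kappa\,m(\rho\Vert\sigma).
\]
In dimension one, $\tau=1$ attains this bound. In higher dimensions, choose a unit vector $|\psi\rangle$ such that $p=\langle\psi|\rho|\psi\rangle$ and $q=\langle\psi|\sigma|\psi\rangle\in(0,1)$ satisfy $p/q=m(\rho\Vert\sigma)$. Apply (i) to the measurement $\{|\psi\rangle\langle\psi|,I-|\psi\rangle\langle\psi|\}$. By \eqref{eq:bounds}, for small $v>0$,
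\[
\Q_f(\rho\Vert\sigma)\geq p\,g\!\left(\frac{1-(1-q)v}{q}\right)+(1-p)g(v).
\]
Let $v\searrow0$ along a sequence with $g(v)\to L$. The right-hand side tends to $L+\kappa p/q$. Hence $\Q_f=L+\kappa m$ on admissible pairs, and (iii) holds.

\medskip
\textbf{Step 3: An exposed point forces operator anti-monotonicity.} Let $u_0$ be exposed, with slope $\kappa_0$. Fix $u_*\in J$, with $\kappa_*$ as in \eqref{eq:support}. Let $0<Y_1\leq Y_2$ act on $\mathbb{C}^d$, and let $|z\rangle\in\mathbb{C}^d$ be a unit vector. Put
\[
\Gamma_i(u)=\langle z|g(uY_i^{-1})|z\rangle-Cu,\qquad i=1,2.
\]
By \eqref{eq:support}, we can choose $C>0$ so that $\Gamma_1$ is bounded above.

Choose $q_1>0$ so small that
\[
q_0\equiv(1-q_1u_0)/u_*>0,\qquad r_i\equiv1-q_0-q_1(1+\Tr\{Y_i\})>0\quad(i=1,2).
\]
This is possible because $u_*>1$. For $\varepsilon\in(0,1)$, let
\[
\kappa_\varepsilon=(1-\varepsilon)\kappa_0+\varepsilon C,\qquad p_0=kq_0/\kappa_*,\qquad p_1=kq_1/\kappa_\varepsilon,
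\]
where $k>0$ is determined by $p_0+p_1=1$. With $|v\rangle=\sqrt{1-\varepsilon}\oplus\sqrt{\varepsilon}\,|z\rangle$, define states on $\mathbb{C}\oplus(\mathbb{C}\oplus\mathbb{C}^d)\oplus\mathbb{C}$ by
\begin{equation}
\rho=p_0\oplus p_1|v\rangle\langle v|\oplus0,\qquad\sigma_i=q_0\oplus q_1(1\oplus Y_i)\oplus r_i.
\end{equation}
Consider the channel that tests whether the system is in the last summand. If it is not, the channel leaves it alone. If it is, the channel prepares the state $r_1^{-1}[0\oplus q_1(0\oplus(Y_2-Y_1))\oplus r_2]$. This channel fixes $\rho$ and sends $\sigma_1$ to $\sigma_2$, so (i) gives $\Q_f(\rho\Vert\sigma_2)\leq\Q_f(\rho\Vert\sigma_1)$.

Write $\varphi_i(u)=(1-\varepsilon)g(u)+\varepsilon\langle z|g(uY_i^{-1})|z\rangle$. For the pair $(\rho,\sigma_i)$, the functions in \eqref{eq:block} are $\gamma_0(\nu)=g(\nu/q_0)$ and $\gamma_1(\nu)=\varphi_i(\nu/q_1)$. Use the lower bound in \eqref{eq:bounds} for $\sigma_2$, with $\nu_0=q_0u_*$ and $\nu_1=q_1u_0$. Use the upper bound for $\sigma_1$, together with \eqref{eq:support}. We obtain
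\[
p_0g(u_*)+p_1\varphi_2(u_0)\leq k+p_0[g(u_*)-\kappa_*u_*]+p_1\sup_{u>0}[\varphi_1(u)-\kappa_\varepsilon u].
\]
Since $k=k(q_0u_*+q_1u_0)=p_0\kappa_*u_*+p_1\kappa_\varepsilon u_0$, this reduces to
\[
\varphi_2(u_0)-\kappa_\varepsilon u_0\leq\sup_{u>0}[\varphi_1(u)-\kappa_\varepsilon u].
\]
In terms of $F(u)=g(u)-g(u_0)-\kappa_0(u-u_0)\leq0$, it says that
\begin{equation}
\Gamma_2(u_0)\leq\sup_{u>0}\left[\frac{1-\varepsilon}{\varepsilon}F(u)+\Gamma_1(u)\right].
\end{equation}
Because $u_0$ is exposed, $F$ is bounded away from zero outside each neighborhood of $u_0$. Also $\Gamma_1$ is continuous and bounded above. So the right-hand side tends to $\Gamma_1(u_0)$ as $\varepsilon\searrow0$, and we conclude that
\[
\langle z|f(Y_2/u_0)|z\rangle\leq\langle z|f(Y_1/u_0)|z\rangle.
\]
As $d$, $|z\rangle$, and $0<Y_1\leq Y_2$ were arbitrary, $f$ is operator anti-monotone.
\end{proof}

For finite $c$, the divergence $c+\kappa m$ is generated by the operator anti-monotone function $c+\kappa/t$. So, apart from the constant $+\infty$, every divergence satisfying the conditions of Theorem~\ref{thm:converse} agrees on admissible pairs with one covered by Theorem~\ref{thm:DP}.

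\section{Von Neumann algebras}\label{sec:vN}

Let $\cA$ be a von Neumann algebra, $\rho$ a normal state, and $\sigma$ a normal positive functional. Let $\cA$ act on a Hilbert space in which both are vector functionals, for instance in standard form, and let the unit vector $\xi$ represent $\rho$. Square brackets denote closed linear spans.

For a vector $\eta$, let $e_\eta\in\cA$ be the projection onto $[\cA'\eta]$. The only fact we need from modular theory is that the quadratic form $x\eta\mapsto\sigma(xe_\eta x^\dag)$ on $\cA\eta$ is well defined and closable \cite{Ara77,OP93}. The relative modular operator $\Delta(\sigma/\eta)$ is the positive self-adjoint operator on $[\cA\eta]$ associated with its closure. Thus $\cA\eta$ is a core for $\Delta(\sigma/\eta)^{1/2}$, and
\begin{equation}
\Vert\Delta(\sigma/\eta)^{1/2}x\eta\Vert^2=\sigma(xe_\eta x^\dag),\qquad x\in\cA. \label{eq:modular}
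\end{equation}
When $\xi\in[\cA\eta]$, let $\pi_\eta$ be the spectral measure of $\Delta(\sigma/\eta)$ in the vector $\xi$. Following Gao and Wilde \cite[Section~5]{GW21}, for operator anti-monotone $f$ we set
\begin{equation}
\Q_f(\rho\Vert\sigma)\equiv\sup_{\Vert\eta\Vert=1,\ \xi\in[\cA\eta]}\ \int_{[0,\infty)}f\,d\pi_\eta. \label{eq:def-vN}
\end{equation}
My conventions for the singular cases are that $f(0)=\lim_{t\searrow0}f(t)$, and that we omit vectors $\eta$ for which the negative part of $f$ is not integrable. For these vectors the integral is $-\infty$ or undefined. Since $\Delta(\sigma/r\eta)=r^{-2}\Delta(\sigma/\eta)$ for $r>0$, and $f$ is non-increasing, allowing $\Vert\eta\Vert\leq1$ does not change the supremum.

To apply \eqref{eq:key}, we express $\Q_f$ through bounded elements of $\cA$ alone. For positive invertible $G\in\cA$ and $\lambda\in[0,1]$, let
\begin{equation}
K_\lambda(\rho\Vert\sigma;G)\equiv\sup_{a\in\cA}\left\{2\re\rho(a)-1-\sigma(aG^{-1}a^\dag)-c_\lambda\,\rho\big((I-a)^\dag(I-a)\big)\right\}. \label{eq:K}
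\end{equation}
This is non-decreasing in $\lambda$, hence measurable. The choice $a=I$ shows that
\begin{equation}
K_\lambda(\rho\Vert\sigma;G)\geq1-\sigma(G^{-1}). \label{eq:K-lower}
\end{equation}

\begin{proposition}[Variational formula]\label{prop:formula}
Let $f$ be operator anti-monotone, with $\mu$ as in \eqref{eq:loewner}. Then
\begin{equation}
\Q_f(\rho\Vert\sigma)=f(1)+\sup_G\int_{[0,1]}K_\lambda(\rho\Vert\sigma;G)\,d\mu(\lambda), \label{eq:formula}
\end{equation}
where $G$ ranges over the positive invertible elements of $\cA$ with $\rho(G)\leq1$.
\end{proposition}

\begin{proof}
For $\xi\in[\cA\eta]$, put $k_\lambda(\eta)=\int f_\lambda\,d\pi_\eta$. Suppose that the negative part of $f$ is $\pi_\eta$-integrable. Each $f_\lambda$ is non-negative on $[0,1]$ and non-positive on $(1,\infty)$. Tonelli's theorem on these two sets gives
\begin{equation}
\int f\,d\pi_\eta=f(1)+\int_{[0,1]}k_\lambda(\eta)\,d\mu(\lambda). \label{eq:tonelli}
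\end{equation}
By Lemma~\ref{lem:var} and \eqref{eq:modular}, for $\lambda\in(0,1]$ we have
\begin{equation}
k_\lambda(\eta)=\sup_{x\in\cA}\left\{2\re\langle\xi,x\eta\rangle-1-\sigma(xx^\dag)-c_\lambda\Vert\xi-x\eta\Vert^2\right\}, \label{eq:k}
\end{equation}
and this holds for $\lambda=0$ as well if $\xi\in\cA\eta$. We could drop $e_\eta$ here because $\sigma(xe_\eta x^\dag)\leq\sigma(xx^\dag)$, while replacing $x$ by $xe_\eta$ leaves $x\eta$ unchanged.

Given $G$ as in the statement, take $\eta=G^{1/2}\xi$. Then $\Vert\eta\Vert\leq1$ and $\xi\in\cA\eta$, so $\pi_\eta$ has a finite first moment. The convex function $f$ has an affine minorant, so its negative part is integrable. Substituting $x=aG^{-1/2}$ in \eqref{eq:k} shows that $k_\lambda(\eta)=K_\lambda(\rho\Vert\sigma;G)$ for all $\lambda\in[0,1]$. By \eqref{eq:tonelli}, the left-hand side of \eqref{eq:formula} is at least the right-hand side. The opposite inequality is proved in Appendix~\ref{app}.
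\end{proof}

The formula shows that \eqref{eq:def-vN} is independent of the representation. By monotone convergence, it also shows that $\Q_f(\rho\Vert\sigma+\varepsilon\varphi)$ increases to $\Q_f(\rho\Vert\sigma)$ as $\varepsilon\searrow0$, for every normal positive functional $\varphi$. So the convention for $f(0)$ agrees with regularizing $\sigma$.

\begin{theorem}[Data processing for von Neumann algebras]\label{thm:DP-vN}
Let $\Psi:\cB\to\cA$ be a normal, unital, positive linear map between von Neumann algebras. Let $\rho$ be a normal state and $\sigma$ a normal positive functional on $\cA$. For every operator anti-monotone $f:(0,\infty)\to\mathbb{R}$,
\begin{equation}
\Q_f(\rho\Vert\sigma)\geq\Q_f(\rho\circ\Psi\Vert\sigma\circ\Psi).
\end{equation}
\end{theorem}

\begin{proof}
Let $G\in\cB$ be positive and invertible with $\rho(\Psi(G))\leq1$. Then $\Psi(G)$ is positive and invertible, so it is allowed in \eqref{eq:formula} for $(\rho,\sigma)$. Given $a\in\cB$, Remark~\ref{rem:key} provides $b\in\cA$ satisfying \eqref{eq:key}. Consequently,
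\begin{gather*}
\re\rho(b)=\re\rho(\Psi(a)),\qquad \sigma(b\,\Psi(G)^{-1}b^\dag)\leq\sigma(\Psi(aG^{-1}a^\dag)),\\
(I-b)^\dag(I-b)\leq\Psi\big((I-a)^\dag(I-a)\big).
\end{gather*}
Comparing terms in \eqref{eq:K}, we find that $K_\lambda(\rho\Vert\sigma;\Psi(G))\geq K_\lambda(\rho\circ\Psi\Vert\sigma\circ\Psi;G)$ for all $\lambda\in[0,1]$. Integrate against $\mu$, take the supremum over $G$, and apply Proposition~\ref{prop:formula}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For every operator anti-monotone $f$, the optimized quantum $f$-divergence obeys data processing under positive trace-preserving maps, and under normal unital positive maps between von Neumann algebras. This answers the question about larger classes of maps raised in \cite{Wil18}. Among continuous functions, and on pairs of states with invertible second member, operator anti-monotonicity is also necessary, up to the exceptions in Theorem~\ref{thm:converse}.

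Some questions remain. The proof of the converse uses systems of every dimension, and one could ask which functions give data processing in a fixed dimension. I have also not treated discontinuous $f$. Finally, Proposition~\ref{prop:schwarz} makes no reference to divergences. It may help to remove 2-positivity from other variational arguments in which the linear term sees only the Hermitian part of the trial operator.

\appendix

\section{Remaining inequality for Proposition~\ref{prop:formula}}\label{app}

Let $V$ denote the right-hand side of \eqref{eq:formula}. We show that $\int f\,d\pi_\eta\leq V$ whenever $\Vert\eta\Vert\leq1$, $\xi\in[\cA\eta]$, and the negative part of $f$ is $\pi_\eta$-integrable.

\medskip
\textbf{Reduction to $\Vert\eta\Vert<1$.} Since $f$ is convex and non-increasing, for $t\geq2$ we have
\[
f(2t)-f(1)\geq\frac{2t-1}{t-1}\,[f(t)-f(1)]\geq3[f(t)-f(1)].
\]
So the negative part of $t\mapsto f(2t)$ is also integrable. By monotone convergence, $\int f\,d\pi_{r\eta}=\int f(t/r^2)\,d\pi_\eta(t)$ tends to $\int f\,d\pi_\eta$ as $r$ increases from $2^{-1/2}$ to $1$. We may therefore assume that $\Vert\eta\Vert<1$.

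\medskip
\textbf{Construction of $G_n$.} Fix $0<\delta<1-\Vert\eta\Vert^2$. Choose $x_0\in\cA$ such that
\begin{equation}
\Vert\xi-x_0\eta\Vert\leq\delta,\qquad1-\sigma(x_0x_0^\dag)\geq k_0(\eta)-\delta. \label{eq:x0}
\end{equation}
If $k_0(\eta)=-\infty$, this requires only $\xi\in[\cA\eta]$. Otherwise $\xi$ lies in the domain of $\Delta(\sigma/\eta)^{1/2}$, and $k_0(\eta)=1-\Vert\Delta(\sigma/\eta)^{1/2}\xi\Vert^2$. We then use the core property and \eqref{eq:modular}, taking $x_0=x_0e_\eta$.

Let $e'\in\cA'$ be the projection onto $[\cA\xi]$, and choose $y_n\in\cA$ with $y_n\xi\to e'\eta$. Define
\begin{equation}
d_n=I-x_0y_n,\qquad G_n=y_n^\dag y_n+\delta^{-1}d_n^\dag d_n.
\end{equation}
Consider the row and column
\[
R=\begin{bmatrix}x_0&\delta^{1/2}I\end{bmatrix},\qquad C_n=\begin{bmatrix}y_n\\ \delta^{-1/2}d_n\end{bmatrix}.
\]
They satisfy $RC_n=I$ and $C_n^\dag C_n=G_n$. Hence $I\leq\Vert R\Vert^2G_n$, so $G_n$ is invertible and $C_nG_n^{-1}C_n^\dag$ is a projection. Taking the upper left entry of this projection, and separately conjugating it by $R$, we get
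\begin{equation}
y_nG_n^{-1}y_n^\dag\leq I,\qquad G_n^{-1}\leq x_0x_0^\dag+\delta I. \label{eq:Gn}
\end{equation}
Moreover, since $e'\xi=\xi$ and $e'$ commutes with $x_0$,
\[
\rho(G_n)\longrightarrow\Vert e'\eta\Vert^2+\delta^{-1}\Vert e'(\xi-x_0\eta)\Vert^2\leq\Vert\eta\Vert^2+\delta<1.
\]
Thus $G_n$ is allowed in \eqref{eq:formula} for large $n$.

\medskip
\textbf{Passage to the limit.} By \eqref{eq:K-lower}, \eqref{eq:Gn}, and \eqref{eq:x0}, for all $n$ and all $\lambda\in[0,1]$,
\begin{equation}
K_\lambda(\rho\Vert\sigma;G_n)\geq1-\sigma(x_0x_0^\dag)-\delta\sigma(I)\geq k_0(\eta)-\delta(1+\sigma(I)). \label{eq:uniform}
\end{equation}
The middle expression is a finite lower bound, independent of $n$ and $\lambda$.

Now let $\lambda\in(0,1]$ and $x\in\cA$, and use $a_n=xy_n$ in \eqref{eq:K}. By \eqref{eq:Gn}, we have $a_nG_n^{-1}a_n^\dag\leq xx^\dag$. Also $a_n\xi\to e'x\eta$, so that
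\[
\rho(a_n)\to\langle\xi,x\eta\rangle,\qquad\rho\big((I-a_n)^\dag(I-a_n)\big)\to\Vert e'(\xi-x\eta)\Vert^2\leq\Vert\xi-x\eta\Vert^2.
\]
Taking the supremum over $x$ and comparing with \eqref{eq:k}, we obtain
\[
\liminf_{n\to\infty}K_\lambda(\rho\Vert\sigma;G_n)\geq k_\lambda(\eta),\qquad\lambda\in(0,1].
\]
Apply Fatou's lemma on $(0,1]$, which the uniform lower bound permits. If $\mu$ has an atom at $\lambda=0$, apply \eqref{eq:uniform} there. With \eqref{eq:tonelli}, the result is
\begin{equation}
V\geq\int f\,d\pi_\eta-\delta\,(1+\sigma(I))\,\mu(\{0\}).
\end{equation}
Letting $\delta\searrow0$ completes the proof of Proposition~\ref{prop:formula}.

\end{document}
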